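# Limits of Graphical Model-based Clustering: Dimension Eight Is Critical for Data Generated by a Gaussian Spanning Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian spanning forest is known to cluster consistently, even for dependent data, when all distances between clusters sufficiently exceed all distances within them. We determine how far this requirement can be relaxed for data generated by the model's own likelihood. Each cluster is a uniform random tree with standard Gaussian steps in $\mathbb R^p$. The dimension and the number of clusters are fixed, the cluster sizes are unknown and of order $n$, and the roots are unknown and at least $D$ apart. For $\sqrt{\log n}\le D\lesssim n^{1/4}$, the minimax misclassification rate has order $1$ if $p\le7$, order $\log(e+n^{1/4}/D)/\log n$ if $p=8$, and order $(\sqrt{\log n}/D)^{p-8}$ if $p\ge9$. The posterior probability of making any error attains the same order, with a tuning that uses neither $D$ nor the number of clusters. For these data the known condition amounts to $D/n^{1/4}\to\infty$. No method can improve on it when $p\le7$, whereas for $p\ge9$ the necessary and sufficient condition is $D/\sqrt{\log n}\to\infty$.

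**Keywords:** Branching random walk; Critical dimension; Dependent data; Minimax lower bound; Misclassification rate; Re-rooting.

## 1. Introduction

Model-based clustering turns a description of how groups of points arise into a posterior distribution on partitions. A mixture model draws the points of a group independently around a center. A graphical model grows the group by placing each new point near an earlier one. Kamvar, Klein and Manning (2002) used such branching models to interpret single linkage. The Bayesian spanning forest (BSF) of Duan and Roy (2024) gives each cluster a latent tree and sums over the trees.

Existing guarantees for the BSF are sufficient conditions. Duan and Roy (2024) prove consistency for forest-generated data under separation assumptions on regions that enclose the clusters. Zheng, Duan and Roy (2024), abbreviated ZDR below, allow a general data-generating law. Their Theorem 3.4 does not assume independence. With a Gaussian kernel, it requires the smallest distance between clusters to exceed the largest distance within a cluster. They work out examples for independent data, obtain an exponentially small misclassification rate for Gaussian components, and propose dependent data as a direction for further study.

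The most natural dependent data are those drawn from the BSF likelihood. A cluster is then a critical branching random walk. It has radius of order $n^{1/4}$ and behaves like a four-dimensional set. Dimension eight is well known to be critical for intersections of two such walks. Recent lattice results include Asselah and Schapira (2024) on the size of the intersection, and Baran (2024) and Ishak (2026) on non-intersection. These works do not ask whether the two walks can be recovered from their unlabelled union. Planted spanning trees have been studied for independent edge weights (Moharrami, Moore and Xu, 2025), and forest partitions for mean-field weights (Avena et al., 2019). Neither setting has Euclidean geometry.

This article finds the minimax clustering error for Gaussian forest data, in every fixed dimension and for a fixed number of clusters of comparable sizes. There are four contributions.

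1. We prove a lower bound, valid for all estimators, on the probability of misclassifying a fixed fraction of the sample.
2. For root separations between $\sqrt{\log n}$ and a constant multiple of $n^{1/4}$, we show that the BSF matches this bound up to a constant, even if one wrong label counts as failure.
3. We identify the separation needed for uniform consistency. On this class, the condition of ZDR is optimal exactly when $p\le7$. When $p\ge9$, it can be weakened by the factor $n^{1/4}/\sqrt{\log n}$.
4. We give a re-rooting argument that converts a local contact between two clusters into uncertainty about a positive fraction of the labels.

## 2. Graphical model-based clustering

### 2.1. Notation

Let $[n]=\{1,\dots,n\}$, and let $\varphi_t$ be the density of $\mathrm N(0,tI_p)$. We often use
$$\varphi_t(z)\lesssim (t+\|z\|^2)^{-p/2}. \tag{1}$$
Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters in the theorem being proved, and $n$ is sufficiently large.

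For two partitions of $[n]$, $d_H$ is the least number of disagreeing labels over all relabellings, with empty blocks added if needed. It is a metric. In a rooted tree, $|v|$ is the depth of $v$.

### 2.2. The integrated posterior

Given $y=(y_1,\dots,y_n)$, use the leaf kernel $f_{ij}=\varphi_{\sigma^2}(y_i-y_j)$. Let $L_V$ be the Laplacian of these weights on $V\subset[n]$, and let $L_V[1]$ be obtained by deleting its first row and column. With a constant root kernel $\delta$ and prior weight $\lambda^K$, the posterior in ZDR of an unordered partition $\mathcal V=\{V_1,\dots,V_K\}$ is
$$\Pi(\mathcal V\mid y)\propto K!\,q^K\,W(\mathcal V),\qquad q=\delta\lambda,\qquad W(\mathcal V)=\prod_{k=1}^K|V_k|\det L_{V_k}[1]. \tag{2}$$
Here $K$ ranges over $[n]$, and an empty determinant equals one. Our proofs also apply without the factor $K!$.

## 3. Problem setup and main results

### 3.1. Forest oracle

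Fix $p\ge1$ and $K_0\ge2$. An oracle $\theta$ consists of a partition $\mathcal V^0=\{V_1^0,\dots,V_{K_0}^0\}$ and locations $\mu_1,\dots,\mu_{K_0}\in\mathbb R^p$. Under $P_\theta$, the clusters are generated independently as follows.

1. Draw a uniform rooted labelled tree $T_k$ on $V_k^0$.
2. Place its root at $\mu_k$.
3. Place every other vertex at the position of its parent plus an independent $\mathrm N(0,I_p)$ step.

Only the positions $y$ are observed. This is the Gaussian BSF model with unit bandwidth, conditional on the partition and the root locations. The parameter space is
$$\Theta_n(D)=\Big\{\theta:\ \min_k|V_k^0|\ge \frac n{2K_0},\quad \min_{k\ne l}\|\mu_k-\mu_l\|\ge D\Big\}.$$

### 3.2. Main results

Define
$$\psi_n(D)=\begin{cases}1,&p\le7,\\[2pt] \log(e+n^{1/4}/D)/\log n,&p=8,\\[2pt] (\sqrt{\log n}/D)^{p-8},&p\ge9.\end{cases}$$

**Theorem 3.1 (Lower bound for all methods).** Fix $B\ge1$. There are $c,\eta>0$, depending only on $(p,K_0,B)$, such that for all large $n$ and all $\sqrt{\log n}\le D\le Bn^{1/4}$, every possibly randomized estimator $\widehat{\mathcal V}$ satisfies
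$$\sup_{\theta\in\Theta_n(D)}P_\theta\big(d_H(\widehat{\mathcal V},\mathcal V^0)>\eta n\big)\ge c\,\psi_n(D).$$

The estimator may use $K_0$, $D$ and the step distribution.

**Theorem 3.2 (The BSF attains the bound).** Fix $\sigma>0$ and $A\ge p+4+(p+2)/\sigma^2$, and take $q=n^{-A}$ in (2). For $D\ge\sqrt{\log n}$,
$$\sup_{\theta\in\Theta_n(D)}\mathbb E_\theta\,\Pi(\mathcal V\ne\mathcal V^0\mid y)\lesssim\psi_n(D)+n^{-p/2}.$$
In every fixed dimension, the left side also tends to zero if $D/n^{1/4}\to\infty$.

**Corollary 3.3 (Minimax rates).** For fixed $B$ and $\sqrt{\log n}\le D\le Bn^{1/4}$,
$$\inf_{\widehat{\mathcal V}}\sup_{\Theta_n(D)}\frac{\mathbb E_\theta\, d_H(\widehat{\mathcal V},\mathcal V^0)}n\ \asymp\ \inf_{\widehat{\mathcal V}}\sup_{\Theta_n(D)}P_\theta(\widehat{\mathcal V}\ne\mathcal V^0)\ \asymp\ \psi_n(D),$$
where the infima include randomized estimators. A draw from the posterior of Theorem 3.2 attains both rates.

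*Proof.* The first risk is at most the second, and it is at least $c\eta\psi_n(D)$ by Theorem 3.1. Since $n^{-p/2}\lesssim\psi_n(D)$ in this range, Theorem 3.2 gives the upper bound. ∎

**Corollary 3.4 (Separation needed for consistency).** For a positive sequence $D_n$, the following are equivalent.

(a) Some estimator has $\mathbb E_\theta d_H(\widehat{\mathcal V},\mathcal V^0)/n\to0$ uniformly on $\Theta_n(D_n)$.

(b) The posterior of Theorem 3.2 has $\mathbb E_\theta\Pi(\mathcal V\ne\mathcal V^0\mid y)\to0$ uniformly on $\Theta_n(D_n)$.

(c) The separation satisfies
$$\begin{cases}D_n/n^{1/4}\to\infty,&p\le7,\\ \liminf \log D_n/\log n\ge1/4,&p=8,\\ D_n/\sqrt{\log n}\to\infty,&p\ge9.\end{cases}$$

*Proof.* Theorem 3.2 shows that (c) implies (b), and a posterior draw shows that (b) implies (a). Suppose (c) fails. Along a subsequence $D_n\le D_n'$, where in the three cases $D_n'$ is $Bn^{1/4}$, $n^b$ with $0<b<1/4$, or $B\sqrt{\log n}$. Then $\Theta_n(D_n')\subset\Theta_n(D_n)$ and $\psi_n(D_n')$ is bounded away from zero. Theorem 3.1 rules out (a). ∎

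**Remark 1.** Conditioning (2) on $K=K_0$ increases the probability of $\mathcal V^0$. Theorem 3.2 therefore also holds with a known number of clusters. By Theorem 3.1, this knowledge does not improve the rates in Corollary 3.3.

## 4. Concrete comparison with the earlier condition

Write $i\sim j$ if $i$ and $j$ share an oracle cluster. Theorem 3.4 of ZDR assumes that, with probability tending to one,
$$\frac{\max_{i\not\sim j}f_{ij}}{q_n}\le c_1(K_0-1+\iota_1)^{-n},\qquad \frac{q_n}{\min_{i\sim j}f_{ij}}\le c_2(K_0+1+\iota_2)^{-n}, \tag{3}$$
for positive constants $c_1,c_2,\iota_1,\iota_2$. The bandwidth may depend on $n$.

We use the following consequence of the convergence of discrete snakes (Janson and Marckert, 2005), applied to each coordinate. For a cluster of size $m$ rooted at $\mu$,
$$\text{the laws of }\ m^{-1/4}\max_v\|y_v-\mu\|,\ m\ge1,\ \text{ form a tight family.} \tag{4}$$

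**Proposition 4.1.** Let $\theta_n\in\Theta_n(D_n)$ have smallest root distance $D_n$. Deterministic sequences $(\sigma_n,q_n)$ satisfying (3) with probability tending to one exist if and only if $D_n/n^{1/4}\to\infty$.

*Proof.* Suppose $D_n/n^{1/4}\to\infty$. By (4), with probability tending to one, squared distances are at least $D_n^2/2$ between clusters and at most $D_n^2/8$ within them. Take $\sigma_n=D_n/n$, and let $q_n$ be the kernel value at squared distance $D_n^2/4$. Both ratios in (3) are then at most $e^{-n^2/16}$.

Conversely, for large $n$, (3) forces every within-cluster distance to be less than $D_n$. By (6) below, a given vertex has depth of order $\sqrt n$ with probability bounded away from zero. For each fixed $B$, its distance from its root therefore exceeds $Bn^{1/4}$ with probability bounded away from zero. So $D_n\le Bn^{1/4}$ cannot hold along a subsequence. ∎

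Combining this with Corollary 3.4 gives three cases.

*Case 1* ($p\le7$). Condition (3) can be met whenever any method has a uniformly vanishing misclassification rate. Its separation requirement cannot be improved on this class.

*Case 2* ($p=8$). The separation can be reduced below $n^{1/4}$ by any factor $n^{o(1)}$, but by no positive power of $n$.

*Case 3* ($p\ge9$). The separation $D_n=\log n$ already suffices. The cluster radii then exceed the root separation by a polynomial factor, yet the posterior recovers every label.

## 5. Proofs and useful techniques

### 5.1. Counting contacts

Consider two oracle clusters with sizes of order $n$ and at most $n$. Put $z=\mu_1-\mu_2$ and $d=\|z\|$. For a symmetric probability density $\nu$, define
$$J[\nu]=\sum_{v\in T_1}\sum_{w\in T_2}\nu(y_v-y_w),\qquad J_s=J[\varphi_{s^2}].$$
For $x\ge1$, let
$$g(x)=\begin{cases}n^{2-p/4},&p\le7,\\ \log(e+n^{1/4}/x),&p=8,\\ x^{8-p},&p\ge9.\end{cases}$$
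This function is nonincreasing, $g(2x)\asymp g(x)$, and $\psi_n(D)\asymp g(D)/g(\sqrt{\log n})$. The next two lemmas are proved in the Supplement.

**Lemma 5.1.** For $s\ge1$ and all $d$, we have $\mathbb EJ_s^2\lesssim g(s+d)g(s)$. If also $s+d\lesssim n^{1/4}$, then $\mathbb EJ_s\gtrsim g(s+d)$.

**Lemma 5.2.** If $p\ge8$, $r\asymp\sqrt{\log n}$ and $d\ge\sqrt{\log n}$, then
$$P\Big(\min_{v\in T_1,\,w\in T_2}\|y_v-y_w\|\le r\Big)\lesssim\psi_n(d).$$

Both rest on Cayley's formula: there are $sm^{m-s-1}$ forests on $m$ labelled vertices with $s$ prescribed roots. It follows that a uniform rooted tree on $m$ vertices contains a specified rooted tree with $h$ edges, with the same root, with probability $(h+1)m^{-h-1}$. Summing over labels, the expected number of vertices at depth $h$ is
$$u_m(h)=(h+1)\prod_{i=1}^h(1-i/m). \tag{5}$$
The same count applies to ordered pairs. If $a+b+b'=h$, then $u_m(h)$ is the expected number of pairs $(v,v')$ whose last common ancestor has depth $a$ and lies $b$ and $b'$ generations above them. From (5),
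$$u_m(h)\le(h+1)e^{-h^2/(2m)},\qquad u_m(h)\ge\frac{h+1}2\quad\text{for }h\le\frac{\sqrt m}2. \tag{6}$$

### 5.2. Re-rooting

If two clusters nearly touch, we can move their roots to the contact and join them by an edge. The result resembles a single tree, in which about $\sqrt n$ edges could be the added one. We now make this precise.

Take $K_0=2$. Let $F=(T_1,T_2)$ range over ordered pairs of unrooted trees whose vertex sets partition $[n]$ and have sizes at least $n/4$. Write $\mathcal V(F)$ for the partition. By Stirling's formula, the number of such pairs with a root chosen in each tree is
$$M=\sum_{n/4\le i\le3n/4}\binom ni i^{i-1}(n-i)^{n-i-1}\asymp n^{n-2}\sqrt n. \tag{7}$$

Choose one of these $M$ rooted pairs uniformly, draw $\mu_1-\mu_2$ independently from $\nu$, and generate the Gaussian steps. Let $x=(y_i-y_1)_{i\ge2}$ be the data modulo translation. Summing over the roots shows that $(F,x)$ has law
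$$Q_\nu(F,dx)=M^{-1}J[\nu]\prod_{\{i,j\}\in F}\varphi_1(y_i-y_j)\,dx.$$
There is no Jacobian, because the increments along any spanning tree are a unimodular linear function of $x$. Consequently, for symmetric densities $\nu,\nu'$ and any event $G$ determined by $(F,x)$,
$$\mathbb E_{Q_\nu}\big(J[\nu']1_G\big)=\mathbb E_{Q_{\nu'}}\big(J[\nu]1_G\big). \tag{8}$$
This identity transfers a lower bound for nearby roots to distant roots.

**Lemma 5.3.** Let $s=\alpha\sqrt{\log n}\ge1$, $\nu'=\varphi_{s^2}$ and $0<\eta<1/4$. For any partition-valued function $\widehat{\mathcal V}(x)$, the event $G=\{d_H(\widehat{\mathcal V}(x),\mathcal V(F))\le\eta n\}$ satisfies
$$Q_{\nu'}(G)\le4p\alpha^2+C\eta^{1/4}+Cn^{-3/16},$$
where $C$ is an absolute constant.

*Proof.* By Markov's inequality, $\|\mu_1-\mu_2\|^2>\frac14\log n$ has probability at most $4p\alpha^2$. To handle the complement, set
$$\omega(z)=\frac{\varphi_{s^2}(z)}{\varphi_1(z)}1\{\|z\|^2\le\tfrac14\log n\}\le n^{1/8}.$$
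For standard Gaussian $Z$, we have $\mathbb E\omega(Z)\le1$ and $\mathbb E\omega(Z)^2\le n^{1/8}$.

Let $T$ be a uniform unrooted tree on $[n]$, with independent standard Gaussian edge increments $Z_e$ that determine $x$. Deleting an edge $e$ gives a partition $\mathcal V_e$. Call $e$ *balanced* if both blocks have size at least $n/4$, and put
$$X=\sum_{e\text{ balanced}}\omega(Z_e)\,1\{d_H(\widehat{\mathcal V}(x),\mathcal V_e)\le\eta n\}.$$
Joining the two roots is a two-to-one map from the $M$ rooted pairs onto trees with a marked balanced edge. Hence
$$Q_{\nu'}(G)\le4p\alpha^2+\frac{2n^{n-2}}M\,\mathbb EX. \tag{9}$$

We bound $\mathbb EX^2$. By (7), the expected number of balanced edges is of order $\sqrt n$. The diagonal terms therefore contribute $O(n^{5/8})$.

Deleting two distinct balanced edges $e,e'$ leaves outer pieces of sizes $i,l\ge n/4$ and a middle piece of size $j\le n/2$. Then $d_H(\mathcal V_e,\mathcal V_{e'})=j$. If both edges contribute to $X$, the triangle inequality gives $j\le2\eta n$. This last condition involves only $T$, and $\mathbb E[\omega(Z_e)\omega(Z_{e'})\mid T]\le1$. The expected number of ordered pairs with sizes $(i,j,l)$ is
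$$\frac{n!}{i!\,j!\,l!}\,\frac{i^{i-1}j^jl^{l-1}}{n^{n-2}}\asymp\frac{n^{5/2}}{i^{3/2}j^{1/2}l^{3/2}}\lesssim(nj)^{-1/2}.$$
Summing over $i\le n$ and $j\le2\eta n$ gives $O(n\sqrt\eta)$. Thus $\mathbb EX\lesssim n^{5/16}+\eta^{1/4}\sqrt n$, and (7) and (9) give the claim. ∎

*Proof of Theorem 3.1.* First let $K_0=2$, and suppose the estimator is a function of $x$. Let $\nu$ be uniform on the shell $\{D\le\|z\|\le2D\}$, so that $\nu\lesssim\varphi_{D^2}$. Take $s,\nu',G$ as in Lemma 5.3, with $\alpha\le1$. Then $s\le D$, and Lemma 5.1 gives
$$\mathbb E_{Q_\nu}J_s\ge c_0g(D),\qquad \mathbb E_{Q_\nu}J_s^2\le C_0g(D)g(s),\qquad \mathbb E_{Q_{\nu'}}J[\nu]^2\le C_0g(D)^2.$$
The constants do not depend on $\alpha$ or $\eta$. By (8) and the Cauchy–Schwarz inequality,
$$\mathbb E_{Q_\nu}(J_s1_G)\le g(D)\sqrt{C_0Q_{\nu'}(G)}.$$
By Lemma 5.3, we can fix $\alpha$ and $\eta$ so small that this is at most $c_0g(D)/2$ for all large $n$. Then $\mathbb E_{Q_\nu}(J_s1_{G^c})\ge c_0g(D)/2$. A second use of Cauchy–Schwarz yields
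$$Q_\nu(G^c)\ge\frac{c_0^2\,g(D)}{4C_0\,g(s)}\gtrsim\psi_n(D). \tag{10}$$
By conditioning, (10) also holds for functions of $x$ and independent randomness.

A general estimator also sees $y_1$. Complete the prior by drawing $\mu_1$ independently and uniformly from $[-\tau,\tau]^p$. This prior is supported on $\Theta_n(D)$. The triple $(F,x,y_1-\mu_1)$ is independent of $\mu_1$, and its law does not depend on $\tau$. So, for fixed $n$, the total variation distance between the laws of $(F,x,y_1)$ and $(F,x,\mu_1)$ tends to zero as $\tau\to\infty$. In the second triple the last coordinate is independent randomness. For large $\tau$, half the bound (10) therefore holds for every estimator.

For $K_0>2$, fix $K_0-2$ clusters of size $\lfloor n/K_0\rfloor$, with deterministic roots far from each other and from the cube. Apply the construction above to the other $n'\ge2n/K_0$ points. The extra clusters supply only independent randomness, restriction to a subset does not increase $d_H$, and $\psi_{n'}(D)\asymp\psi_n(D)$. The theorem follows after adjusting $c$ and $\eta$. ∎

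### 5.3. Bounding the ratio of determinants

For the upper bound, it is enough that each cluster contain one tree of strong edges.

**Lemma 5.4.** Suppose all weights between oracle clusters are at most $\varepsilon$, and each oracle cluster has a spanning tree with all weights at least $\gamma>0$. Then
$$\Pi(\mathcal V\ne\mathcal V^0\mid y)\le2\big\{\exp(n^2\varepsilon/q+n^4q/\gamma)-1\big\}.$$

*Proof.* Let $L=L_{[n]}$, and let $L_0$ be the Laplacian with the edges between oracle clusters removed. The matrix-forest theorem (see Avena et al., 2019) states that
$$\sum_{\mathcal V}t^{|\mathcal V|}W(\mathcal V)=\det(tI+L).$$
Since $L-L_0$ is nonnegative definite with trace at most $n^2\varepsilon$, for $t>0$ we have
$$\frac{\det(tI+L)}{\det(tI+L_0)}\le\exp\operatorname{tr}\{(tI+L_0)^{-1}(L-L_0)\}\le e^{n^2\varepsilon/t}.$$

By the matrix-tree theorem, the product of the positive eigenvalues of $L_0$ is $W(\mathcal V^0)$. Each of them is at least $\gamma/n^2$. Indeed, a unit vector on one cluster with zero sum has two coordinates that differ by at least $n^{-1/2}$, and Cauchy–Schwarz applies along the tree path between them. Thus
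$$\det(tI+L_0)\le t^{K_0}W(\mathcal V^0)e^{n^3t/\gamma}.$$
Combining these displays,
$$\sum_{\mathcal V\ne\mathcal V^0}t^{|\mathcal V|-K_0}\frac{W(\mathcal V)}{W(\mathcal V^0)}\le\exp(n^2\varepsilon/t+n^3t/\gamma)-1.$$
For every $K\in[n]$, we have $(K!/K_0!)\,q^{K-K_0}\le q^{K-K_0}+(nq)^{K-K_0}$. Add the last display at $t=q$ and $t=nq$. ∎

*Proof of Theorem 3.2.* Since $\mathbb Ee^{\chi_p^2/4}=2^{p/2}$, all oracle edges have squared length at most $2(p+2)\log n$, except with probability $O(n^{-p/2})$. We may then take $\gamma\asymp n^{-(p+2)/\sigma^2}$.

Put $r^2=2\sigma^2(A+p+2)\log n$. If all distances between clusters exceed $r$, we may take $\varepsilon\asymp n^{-A-p-2}$. On these two events, Lemma 5.4 bounds the posterior error by $O(n^{-p})$.

For $p\ge8$, Lemma 5.2 and a union bound over pairs of clusters show that the second event fails with probability $O(\psi_n(D))$. For $p\le7$ this bound is trivial. If $D/n^{1/4}\to\infty$, then (4) shows that the failure probability tends to zero uniformly in $\theta$, for every $p$. ∎

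## 6. Discussion

For Gaussian forest data, the minimax misclassification rate and the minimax probability of any error have the same order. The proof explains why: one contact between two trees makes the position of the cut uncertain on the scale of the whole sample. In dimensions above eight the error decays only polynomially in the separation over the range studied, in contrast with the exponential bound for independent Gaussian components in Theorem 4.5 of ZDR.

The results leave several questions open. We keep $p$ and $K_0$ fixed and do not identify leading constants. We prove consistency, but no matching rates, when $D/n^{1/4}\to\infty$. Finally, the lower bound uses the fact that the cluster sizes and root locations are unknown. Revealing them gives a different problem.

## Supplement

### S1. Proof of Lemma 5.1

Splitting the sum at $x^2$ and $\sqrt n$ shows that, for $x\ge1$,
$$\Gamma(x):=\sum_{t\ge0}(t+1)^3(t+x^2)^{-p/2}e^{-t^2/(4n)}\lesssim g(x). \tag{S1}$$

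*Second moment.* Expand $J_s^2$ over pairs $(v,v')$ in $T_1$ and $(w,w')$ in $T_2$. Let their shapes, as described after (5), be $(a_1,b_1,b_1')$ and $(a_2,b_2,b_2')$. Put $a=a_1+a_2$, $b=b_1+b_2$ and $b'=b_1'+b_2'$. By symmetry, it suffices to sum over $b\le b'$.

Write $\beta=b+s^2$ and $\beta'=b'+s^2$, and let $U\sim\mathrm N(z,aI_p)$. Given the trees, the corresponding term has expectation
$$\mathbb E[\varphi_\beta(U)\varphi_{\beta'}(U)]=\varphi_{\beta+\beta'}(0)\,\varphi_{a+\beta\beta'/(\beta+\beta')}(z)\lesssim(b'+s^2)^{-p/2}(a+b+s^2+d^2)^{-p/2}.$$
Here we used (1) and $\beta\beta'/(\beta+\beta')\ge\beta/2$. By (6), the expected number of terms with given $(a,b,b')$ is at most
$$(a+1)(b+1)(b'+1)(a+b+b'+1)^2e^{-(a+b+b')^2/(4n)}.$$

Now use $(a+b+b'+1)^2\lesssim(a+1)^2+(b'+1)^2$ to split the sum in two.

- In the part containing $(a+1)^2$, drop $b$ from the exponential and from $a+b+s^2+d^2$. Then use $\sum_{b\le b'}(b+1)\le(b'+1)^2$.
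- In the part containing $(b'+1)^2$, drop the restriction $b\le b'$. Then use $\sum_{a+b=t}(a+1)(b+1)\le(t+1)^3$.

Each part is at most a constant times $\Gamma(\sqrt{s^2+d^2})\,\Gamma(s)$, and (S1) gives the claim.

*First moment.* Let $m_1,m_2$ be the cluster sizes. Then
$$\mathbb EJ_s=\sum_{h,h'}u_{m_1}(h)u_{m_2}(h')\varphi_{h+h'+s^2}(z).$$
Set $t_1=\frac12\sqrt{\min(m_1,m_2)}$ and $t_0=\min\{(s+d)^2,t_1/2\}\asymp(s+d)^2$. For $t\ge t_0$ we have $\varphi_{t+s^2}(z)\gtrsim t^{-p/2}$. By (6),
$$\mathbb EJ_s\gtrsim\sum_{t_0\le t\le t_1}t^{3-p/2}\asymp g(s+d).\qquad∎$$

### S2. Proof of Lemma 5.2 for $p\ge9$

A union bound over all pairs of vertices loses a factor $r^8$. We remove it by chaining. In every dimension, $1\{\|x\|\le12r\}\lesssim r^p\varphi_{r^2}(x)$, so (1) gives
$$P\big(\|\mathrm N(a,tI_p)\|\le12r\big)\lesssim r^p(r^2+t+\|a\|^2)^{-p/2}. \tag{S2}$$

*Step 1: thinning the trees.* In a uniform rooted tree on $m$ vertices, at most one vertex at each depth has a subtree larger than $m/2$. For $j\le m/2$, the expected number of vertices at depth $h\ge1$ with subtree size $j$ is
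$$\binom mj\frac{j^{j-1}(m-j)^{m-j-1}}{m^{m-1}}\,u_{m-j}(h-1)\lesssim hj^{-3/2}.$$
In this count the subtree is uniform among rooted trees of size $j$. Such a tree has height at least $\ell$ with probability at most $Ce^{-c\ell^2/j}$ (Addario-Berry, Devroye and Janson, 2013). Summing over $j$, the expected number of vertices at depth $h$ with a descendant $\ell$ generations below is $O(1+h/\ell)$.

In each tree, let $\mathcal N_0$ contain all vertices. For $k\ge1$, let $\mathcal N_k$ contain the root and every vertex whose depth is a multiple of $2^k$ and which has a descendant $2^k$ generations below. The preceding estimate and (6) give
$$\mathbb E\,\#\{v\in\mathcal N_k:|v|=i2^k\}\lesssim i+1. \tag{S3}$$
For $v\in\mathcal N_k$, let $\pi_k(v)$ be its ancestor at depth $2^{k+1}(\lfloor|v|/2^{k+1}\rfloor-1)_+$. This ancestor belongs to $\mathcal N_{k+1}$ and lies fewer than $2^{k+2}$ generations above $v$.

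*Step 2: chaining.* Choose $\kappa$ with $2^\kappa\le r^2<2^{\kappa+1}$, and set $\rho_k=r2^{-(\kappa-k)/4}$. Then $r+2\sum_{k<\kappa}\rho_k\le12r$.

Start from two vertices, one in each tree, within distance $r$. Apply $\pi_0,\pi_1,\dots$ to both. Stop just before the first step $\pi_k$ that moves either position by more than $\rho_k$, or on reaching level $\kappa$. We obtain $k\le\kappa$ and vertices $v,w$ in the two sets $\mathcal N_k$ with $\|y_v-y_w\|\le12r$. If $k<\kappa$, one of their next steps is longer than $\rho_k$.

Condition on the trees and fix such a candidate pair, with $t=|v|+|w|$. Suppose the long step is $\xi=y_v-y_{\pi_k(v)}$; the other case is symmetric. Its coordinate variance $\tau$ is at most $2^{k+2}\le4r^2$. By (S2),
$$\begin{aligned}P(\|y_v-y_w\|\le12r\mid\xi)&\lesssim r^p(r^2+t-\tau+\|z+\xi\|^2)^{-p/2}\\&\lesssim r^p(r^2+t+d^2)^{-p/2}(1+\|\xi\|/r)^p.\end{aligned}$$
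Since $\rho_k^2/2^k\ge2^{(\kappa-k)/2}$, Cauchy–Schwarz and the Gaussian tail bound give
$$\mathbb E\big[(1+\|\xi\|/r)^p1\{\|\xi\|>\rho_k\}\big]\lesssim e_k:=\exp(-c\,2^{(\kappa-k)/2}).$$
The pair therefore has the stated properties with probability $\lesssim e_kr^p(r^2+t+d^2)^{-p/2}$. For $k=\kappa$, the same bound follows directly from (S2).

By (S3) and the independence of the trees, the probability in the lemma is at most a constant times
$$\sum_{k\le\kappa}e_kr^p\sum_{i,j\ge0}\frac{(i+1)(j+1)}{(r^2+d^2+(i+j)2^k)^{p/2}}\lesssim r^pd^{8-p}\sum_{k\le\kappa}e_k16^{-k}\lesssim(r/d)^{p-8}.$$
The first inequality uses $p\ge9$. The second uses $16^\kappa\asymp r^8$ and $\sum_{k\le\kappa}e_k16^{\kappa-k}=O(1)$. ∎

### S3. Proof of Lemma 5.2 for $p=8$

We show that a contact forces a conditional expectation of $J_1$ to be at least of order $\log n$. This follows the classical approach to intersections of random walks in dimension four (Lawler, 1991). The use of Cairoli's maximal inequality for such hitting estimates is also standard (Khoshnevisan, 2002).

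We may assume $d\ge n^{6/25}$, since otherwise $\psi_n(d)\gtrsim1$.

*Step 1: exploration.* Order the children of every vertex at random. With labels removed, a cluster tree of size $m$ is then a Poisson(1) Galton–Watson tree conditioned on having $m$ vertices. The conditioning event has probability of order $m^{-3/2}$.

List the vertices of $T_1$ in depth-first order as $v_1,v_2,\dots$. Let $\mathcal F_i$ record the positions and numbers of children of $v_1,\dots,v_i$. Call a vertex *pending* at time $i$ if its parent has been listed but it has not. Define $w_j$ and $\mathcal G_j$ in the same way for $T_2$, and set
$$Y_{ij}=\mathbb E(J_1\mid\mathcal F_i\vee\mathcal G_j).$$
The two filtrations are independent. Doob's $L^2$ inequality in each index, followed by Lemma 5.1, gives
$$\mathbb E\max_{i,j}Y_{ij}^2\le16\,\mathbb EJ_1^2\lesssim g(d)\log n. \tag{S4}$$

Put $H=\lfloor n^{1/10}\rfloor$. Call a vertex *regular* if it has depth at least $H$ and is followed by at least $n^{9/10}$ vertices in its list. By (6), each tree has $O(n^{9/10})$ irregular vertices in expectation. By (S2), a contact within distance $r$ that involves an irregular vertex has probability
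$$\lesssim n^{19/10}(r/d)^8\lesssim n^{-1/50}\log^4n. \tag{S5}$$

*Step 2: a typical event.* For a vertex $v$ of depth at least $H$, let $v^{(a)}$ be its ancestor $a$ generations above, and put $S_a(v)=y_{v^{(a)}}-y_v$. Say that $a$ is *open* for $v$ if $v^{(a)}$ has a child later in the order than $v^{(a-1)}$. Such a child is pending when $v$ is listed.

Let $\mathcal L$ be the set of powers of two in $[\log^2n,H/2]$, so $|\mathcal L|\asymp\log n$. With probability $1-O(1/n)$, the following hold in both trees, for every $v$ of depth at least $H$.

(i) There are never more than $n^{2/3}$ pending vertices.

(ii) For each $\ell\in\mathcal L$, at least $\ell/4$ indices in $(\ell,2\ell]$ are open for $v$.

(iii) $R(v):=\sum_{a=1}^H\|S_a(v)\|^2/a^2\le48\log n$.

For (i), before conditioning on the size, the number of pending vertices is one plus a sum of independent centered Poisson(1) variables. At any time up to $n$, it exceeds $n^{2/3}$ with probability at most $e^{-cn^{1/3}}$.

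For (ii), a vertex of the unconditioned tree has on average $1-e^{-1}$ last children and $e^{-1}$ other children. By the branching property, the expected number of vertices at a given depth that violate (ii) for a given $\ell$ is
$$P\{\mathrm{Bin}(\ell,e^{-1})<\ell/4\}\le e^{-c\log^2n}.$$
Both bounds remain $O(1/n)$ after union bounds and division by the probability of the conditioning event.

For (iii), condition on the tree. Then $R(v)$ is a nonnegative quadratic form in independent standard normal variables. Its operator norm is at most $4$ by Hardy's inequality, and its trace is at most $8(1+\log H)$. Since $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$, we get $\mathbb Ee^{R(v)/16}\le eH$. Markov's inequality and a union bound prove (iii).

*Step 3: a contact makes $Y_{ij}$ large.* Suppose (i)–(iii) hold, and that $v=v_i$ and $w=w_j$ are regular with $\|y_v-y_w\|\le r$.

Given $\mathcal F_i$, the unexplored part of $T_1$ has the shape of a uniform forest on $m'\ge n^{9/10}$ vertices, with $s\le n^{2/3}$ prescribed roots. Its Gaussian steps are still independent. By Cayley's formula, the expected number of vertices $h\le H$ generations below a specified pending vertex is
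$$\frac{s+h}s\prod_{l=0}^{h-1}\Big(1-\frac{s+l}{m'}\Big)\ge1-\frac{h(s+h)}{m'}\ge\frac12.$$
The same holds independently in $T_2$.

Fix $\ell\in\mathcal L$ and indices $a,b\in(\ell,2\ell]$ that are open for $v$ and $w$, respectively. Choose one pending child of $v^{(a)}$ and one of $w^{(b)}$. Pairs of vertices in their subtrees contribute to $Y_{ij}$ at least
$$\frac14\sum_{\ell<h,h'\le2\ell}\varphi_{h+h'+1}\big(y_{v^{(a)}}-y_{w^{(b)}}\big)\gtrsim\ell^{-2}e^{-\|S_a(v)\|^2/\ell}\,e^{-\|S_b(w)\|^2/\ell}.$$
Here we used $p=8$ and $r^2\le\ell$. Different pairs $(a,b)$ involve disjoint sets of vertex pairs, so these contributions add.

Let $R_\ell(v)$ be the part of $R(v)$ with $a\in(\ell,2\ell]$. By (ii), the average of $\|S_a(v)\|^2/\ell$ over the open indices in this range is at most $16R_\ell(v)$. Apply Jensen's inequality first over $a$ and $b$, and then over $\ell$. With (iii), this gives
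$$Y_{ij}\gtrsim\sum_{\ell\in\mathcal L}e^{-16R_\ell(v)-16R_\ell(w)}\ge|\mathcal L|\exp\Big\{-\frac{16(R(v)+R(w))}{|\mathcal L|}\Big\}\gtrsim\log n.$$

By (S4), (S5) and Markov's inequality, the probability of a contact is at most a constant times
$$\frac{g(d)}{\log n}+n^{-1/50}\log^4n+\frac1n\lesssim\psi_n(d).\qquad∎$$
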